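# Spill Sketch: Optimal One-Sided Frequency Estimation Under Every Steady Memory Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resizable frequency sketches, such as the Geometric Sketch, follow a memory budget that changes as the stream is processed. Like the Count-Min Sketch, they never underestimate. We ask how accurate any such sketch can be under a given schedule of budgets.**

We answer this question for insertion-only streams, up to a constant factor in the number of bits and an additive 1 in the error. The answer is one formula for all growth rates and all failure probabilities up to 1/2, including deterministic sketches. We assume that the budget is at least one word and that the universe is at least quadratic in the stream length. The upper bound is attained by a new online sketch, the *Spill Sketch*, whose deterministic version uses non-explicit hash functions. The matching lower bound holds for every *steady* schedule, meaning that drops in the budget are either bounded or lasting. All nondecreasing schedules are steady. Its main step shows that randomization cannot save the logarithmic cost of counters when underestimates are forbidden.

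***Index Terms*—Sketches, Resizable Data Structures, Streaming Lower Bounds**

## I. Introduction

Network monitors and database engines estimate the frequencies of keys in streams that are too long to store. Many of them need a *one-sided* estimate, which is never below the true count, so that no heavy key is missed. The Count-Min Sketch (CMS) [7] provides one, but its size is fixed in advance.

The Geometric Sketch (GS) [1] removes this restriction by acquiring and releasing individual counters. If it gains a counter every $\tau$ updates, its error after $N$ updates is $O(\tau\log(1/\delta)\log N)$ with probability $1-\delta$. A sketch that had the final size from the start would save the factor $\log N$. It is natural to ask how much of this error is caused by resizing itself, and how much by the design.

In this paper, we determine the optimal error. Suppose that $S(t)$ bits are available at time $t$. Let $\rho_i$ be the largest value of $t/S(t)$ for $2^i\le t<2^{i+1}$, and let $U\ge N^2$ be the size of the universe. For insertion-only streams and steady schedules with $S(t)\ge\log U$, the optimal one-sided error is

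$$\sum_i \rho_i\log(2+\rho_i)\,2^{-1/\rho_i}\;+\;\log\min\{1/\delta,\,U\}\cdot\max_i\rho_i ,$$

up to a constant factor in $S$ and an additive 1. Thus the cost of counting is paid again in every doubling of the stream, whereas the cost of confidence is paid only once.

The formula has three consequences, stated precisely in Section V. In the last two, a word has $\log U=\Theta(\log N)$ bits.

- For constant $\delta$ and at most linear growth, GS with variable-length counters is optimal among all one-sided sketches with the same number of bits.
- With one new word every $\tau\le N^{0.9}$ updates, the optimal *deterministic* error is $\Theta(\tau\log(2+\tau/\log N))$, up to an additive 1. For $\tau=O(\log N)$, the factor $\log N$ disappears.
- For $\tau=N^{\Omega(1)}$ in the same range, the factor $\log N$ is unavoidable, even for randomized one-sided sketches.

The hardest part is the factor $\log(2+\rho_i)$ in the lower bound. It cannot be proved by examining the memory at a constant number of times, because a sketch can afford to round its counts up that often. We construct a random stream whose key rates fluctuate at logarithmically many time scales. A small memory cannot follow all these scales, and so it must assign a typical *absent* key the peak rate of the keys that are present.

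## II. Related Work

### A. Counter Based

Misra–Gries [13] achieves deterministic error $N/k$ with $k$ keys and counters. Wang [17], building on Ajtai et al. [3], proved that deterministic counting with error $N/(3(k-1))$ needs $\Omega(k\log(N/k))$ bits, even with only $k$ keys. His argument concerns fixed memory and deterministic algorithms. Aden-Ali et al. [2] treat randomized counters that may err in both directions.

### B. Sketch Based: Fixed Size

CMS obtains error $\varepsilon N$ from $O(\varepsilon^{-1}\log(1/\delta))$ counters. Indyk, Narayanan and Woodruff [12] prove streaming lower bounds for sketches that never underestimate. These bounds leave a logarithmic gap, which is the width of a counter.

Our basic component is an eager q-digest [16], [11] applied to hashed keys. The eager insertion rule, and the encoding of a full node in $O(1)$ bits, are taken from Gupta, Singhal and Wu [11]. Our deterministic version counts a key exactly once its estimate is large, an idea from Estan and Varghese [10].

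### C. Sketch Based: Resizable

Dynamic CMS [18] stacks sketches of increasing width, and GS [1] arranges its counters in trees. ReSketch [14] also supports merging and partitioning, and bounds its own error after a sequence of operations.

The closest work is Sublime [9]. It resizes CMS, Count Sketch and Misra–Gries, uses variable-length counters, and proves a space lower bound showing that its expected error is best possible at approximately the same size. To our knowledge, no earlier work determines the tradeoff to a constant factor in bits across growth rates and confidence levels, or for deterministic sketches.

### D. Lower Bound Techniques

Pagh, Segev and Wieder [15] show that filters of unknown size accumulate false positives across growth stages. We use the same outline, replacing accepted sets by the state labels of [3], [17]. Our confidence term follows the filter bound of Carter et al. [6]. Charging several time scales to one memory state is an idea from [4], [5]. Using one time window as a reference for the next appears in Drucker [8].

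## III. Preliminaries

### A. Sketches and Schedules

Logarithms are binary, and $\log^+y=\max\{0,\log y\}$. A stream consists of $N\ge16$ keys $x_1,\dots,x_N\in[U]$, where $U=2^u\ge N^2$. The frequency of $x$ is $f(x)$. A *schedule* is a sequence of integers $S(1),\dots,S(N)\ge u$. These assumptions hold throughout.

After update $t$, the state of a sketch is a string of $S(t)$ bits. The sketch has free access to $t$, to $S(t)$ and to a read-only random string. As in the branching program model of [17], only the state kept between updates is charged. An *online* sketch knows neither $N$ nor the future budgets.

A sketch is *one-sided* if its estimate always satisfies $\hat f(x)\ge f(x)$. It has *error $E$ at failure probability* $\delta\in[0,1/2]$ if, for every stream and key,
$$\Pr[\hat f(x)>f(x)+E]\le\delta .$$
Let $E^*(S,\delta)$ be the infimum of this error over all one-sided sketches, including those that know the whole schedule. A deterministic sketch with two-sided error $E$ becomes one-sided with error $2E$ by adding $E$. Hence our lower bounds cover all deterministic sketches.

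For an integer $\kappa\ge1$, a schedule is *$\kappa$-steady* if for every $t\le N$, at least $t/\kappa$ times $s\in(t/2,2t]$ with $s\le N$ satisfy $S(s)\le\kappa S(t)$. We say *steady* when $\kappa$ is a constant. Every nondecreasing schedule is 2-steady. A steady schedule may oscillate within a constant factor. It may also drop arbitrarily far, if the drop lasts for a constant fraction of the elapsed time.

### B. Loads

*Epoch* $i$ consists of the times $t\le N$ with $2^i\le t<2^{i+1}$. Its *load* $\rho_i$ is the maximum of $t/S(t)$ over these times. Define
$$\rho^*=\max_i\rho_i,\qquad L=\log\min\{1/\delta,U\},\qquad \psi(\rho)=\rho\log(2+\rho)\,2^{-1/\rho},$$
$$\Phi_c(S,\delta)=\sum_i\psi(c\rho_i)+cL\rho^* .$$
Changing $c$ is the same as rescaling the memory. Since $\psi(\rho)/\rho$ is increasing,
$$K\psi(\rho)\le\psi(K\rho)\qquad\text{for }K\ge1. \tag{1}$$

## IV. Spill Sketch

### A. Overview

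GS sends an update to the deepest counter on a hashed path. The Spill Sketch sends it to the *shallowest counter that is not full*. The tree therefore grows where the data is. Each additional level halves the chance of a collision, so a single tree has an exponential error tail. We keep one tree, called a *trie*, for each epoch.

### B. Trie Internals

A trie receives at most $n$ updates, where $n$ is a power of two. A hash function $h$ maps each key to a path in the infinite binary tree. The *width* $W\ge1$ is a power of two. The *roots* are the $W$ nodes at depth $\log W$, and nodes above them are ignored.

Each node holds a mass between 0 and the *capacity* $\theta=n/W$. It is *empty* at mass 0, *full* at mass $\theta$, and *partial* otherwise. Every nonempty node other than a root has a full parent. In particular, a path contains at most one partial node.

*1) Update(x):* If $\theta\le1$, fill the first $1/\theta$ empty nodes on the path $h(x)$. If $\theta\ge2$, add 1 to the first non-full node on that path. If more than $W/\log\theta$ nodes are now partial, subtract 1 from every partial node. This is a Misra–Gries *decrement round*.

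*2) Halve:* Halve $W$, which doubles $\theta$ and moves the roots up one level. Working top down, let each node pull mass from its descendants until it is full or they are empty. Then empty all partial nodes. Halving a trie of width 1 *discards* it. A discarded trie has $W=1/2$ and $\theta=2n$, holds no mass, and ignores all further operations.

*3) Query(x):* Let $m(x)$ be the total mass on the path $h(x)$, and let $d=\theta(2+\log^+\theta)$. Return $\lfloor m(x)+d\rfloor$.

### C. Following the Budget

Trie $i$ has $n=2^i$ and receives the updates of epoch $i$. At time $t\ge2^i$, its width $W_i$ is the largest power of two not exceeding
$$\frac1{100}\min_{2^i\le s\le t}S(s)\sqrt{2^i/s}. \tag{2}$$
The trie is discarded if (2) is below 1. These widths can be maintained online, by halving before each update. A query returns the sum of the answers of all tries, including discarded ones. We write $\theta^*=\max_i\theta_i$.

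### D. Hash Functions

The hash functions of different tries are independent. Within a trie, we only need two distinct keys to share their first $\ell$ path bits with probability at most $2^{-\ell}$. Multiplication by a random nonzero element of $GF(2^u)$, padded with zeros, has this property.

### E. Deterministic Version

Let
$$D=\sum_i d_i,\qquad T=6\sum_i\theta_i+8u\theta^* .$$
Call a key *hot* if $\sum_i m_i(x)>T$. In addition to the tries, keep a table of counts $\mathrm{cnt}(x)$, with $\mathrm{cnt}(x)=0$ for keys outside the table. When $x$ arrives, update the tries, increment $\mathrm{cnt}(x)$, and then remove all table entries that are not hot. A query returns $\mathrm{cnt}(x)+T+D$.

We prove that one fixed sequence of hash functions keeps the table small for all streams and schedules. It depends only on $U$ and is hard-wired into the sketch.

### F. Analysis

The following results hold in the model of Section III. Their proofs are in the appendices.

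**Theorem 1.** *There is an absolute constant $C$ such that, for every schedule $S$, both versions of the Spill Sketch are online, one-sided and within budget, and:*

- *the randomized version has error $\Phi_C(S,\delta)$ at every $\delta\in[1/U,1/2]$ simultaneously;*
- *the deterministic version has error $\Phi_C(S,0)$, which equals $\Phi_C(S,\delta)$ for all $\delta\le1/U$.*

**Theorem 2.** *For every $\kappa$ there is $c>0$ such that, for every $\kappa$-steady schedule $S$ and every $\delta\in[0,1/2]$,*
$$E^*(S,\delta)\ge\Phi_c(S,\delta)-1 .$$
*For arbitrary schedules, the same bound holds with an absolute constant $c$ if $\psi(\rho)$ is replaced by $\rho\,2^{-1/\rho}$.*

Since $\Phi_C(KS,\delta)=\Phi_{C/K}(S,\delta)$, the theorems give the following.

**Corollary 2.1.** *Suppose that some one-sided sketch has error $E$ at failure probability $\delta\le1/2$ under a $\kappa$-steady schedule $S$. Then the Spill Sketch has error $E+1$ at the same failure probability under the schedule $KS$, where $K$ depends only on $\kappa$.*

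## V. Evaluation

We evaluate the formula on three families of schedules. For fixed $c$ and $\rho=\Omega(1)$, we have $\psi(c\rho)=\Theta(\rho\log(2+\rho))$.

### A. Fixed Memory

If $S(t)=S\le N$, the loads are dominated by a geometric sequence, and
$$E^*+1=\Theta\!\left(\frac NS\Big(\log\big(2+\tfrac NS\big)+L\Big)\right).$$
Thus, on large universes, the logarithmic cost per counter that Wang proved for deterministic algorithms persists for randomized one-sided sketches, even at $\delta=1/2$.

### B. GS vs. the Optimum

Let GS have one row, branching factor 2, no compression, and $w(t)$ counters at time $t$. Assume that $w$ is nondecreasing and that $u\le w(t)\le\max\{w(1),t\}$. The deepest complete layer has width at least $w(t)/4$, so the expected overestimate is at most $4\sum_t1/w(t)$. The counters sum to $t$, so Elias codes store them in $S(t)=\Theta(w(t)\log(2+t/w(t)))$ bits. We may take this schedule to be nondecreasing.

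For a time $t\ge w(1)$ in epoch $i$, we have $\psi(c\rho_i)\ge\psi(ct/S(t))=\Omega(t/w(t))$. Earlier times contribute at most 1 to $\sum_t1/w(t)$. Theorem 2 gives
$$E^*+1=\Omega\Big(\sum_t1/w(t)\Big).$$
By Markov's inequality, GS is therefore optimal at constant $\delta$, up to a constant factor and an additive constant in the error.

### C. One Word Every τ Updates

Let $u=\Theta(\log N)$ and $S(t)=u\lceil t/\tau\rceil$, with $1\le\tau\le N^{0.9}$. All loads are at most $\tau/u$, and $\Theta(\log N)$ of them are at least $\tau/(2u)$. Hence
$$E^*+1=\Theta\big(\tau\log(2+\tau/\log N)\big).$$
This holds for $\delta=0$, and for every $\delta\le1/2$ when $\tau\ge u$.

For comparison, the usual charging argument gives error $O(\tau\log N)$ for Misra–Gries with a growing table. When $\tau=O(\log N)$, the deterministic Spill Sketch improves this to $O(\tau)$. When $\tau=N^{\Omega(1)}$, no one-sided sketch improves it by more than a constant factor.

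## VI. Limitations and Extensions

### A. Brief Drops

The first part of Theorem 2 needs some assumption on the schedule. Suppose that memory is ample until time $N$ and then drops to $S\le N$ bits. A sketch can count exactly until that moment. It can then hash into $\Theta(S)$ buckets and round each bucket up to a multiple of $\Theta(N/S)$, storing the results in unary. Its error at $\delta=1/2$ is $O(N/S)$. For arbitrary schedules, our bounds differ by a factor $O(\log(2+\rho^*))$ in the error.

### B. Efficiency

The deterministic hash functions come from the probabilistic method, and an explicit construction remains open. We make no claims about update time.

## VII. Conclusions

We have determined the optimal one-sided error for insertion-only streams over a large universe under every steady schedule, up to a constant factor in memory. Each doubling of the stream contributes its own counting error, and randomization does not reduce it. High confidence, and even determinism, adds a single term that depends only on the largest load.

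## Appendix A: Proof of Theorem 1

### A. One Trie

**Lemma 1.** *Consider a trie of current width $W$ and capacity $\theta$, and let $f$ count the updates sent to it.*

*(a) For every hash function, $f(x)\le m(x)+d$.*

*(b) For every integer $z\ge0$, $\Pr[m(x)-f(x)>(z+1)\theta]\le2^{-z}$.*

*(c) If $W\ge1$, then given $n$, the trie has a prefix-free code of at most $8W$ bits that begins with 1.*

*Proof.* A discarded trie has $m=0$ and $d\ge n$, so assume $W\ge1$.

(a) An update of $x$ adds 1 to $m(x)$, and moving mass upward never decreases $m(x)$. A decrement round decreases $m(x)$ by at most 1. A round at capacity $\theta'\le\theta$ destroys more than $n/(\theta'\log\theta')\ge n/(\theta\log\theta)$ units of mass. So there are at most $\theta\log^+\theta$ rounds. A halving decreases $m(x)$ by at most the new capacity, and these capacities sum to at most $2\theta$.

(b) Label mass by the key that brought it. Mass labelled $y$ always stays on the path $h(y)$. The first $z$ nodes of $h(x)$ hold at most $z\theta$. Any further mass on this path is labelled by $x$, or by a key that shares its first $\log W+z$ path bits with $x$. The expected total frequency of these other keys is at most $n2^{-z}/W=\theta2^{-z}$. Apply Markov's inequality.

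(c) Write $\log W+1$ ones and a zero, using at most $2W$ bits. At most $W$ nodes are full. In breadth-first order, record for every root and every child of a full node whether it is full. This takes at most $3W$ bits. At most $2W$ of these nodes are not full, and one more bit for each says whether it is partial.

Partial nodes exist only when $\theta\ge2$, and their masses are integers. There are at most $W/\log\theta$ of them, because a decrement round empties the node that triggered it. Their masses take at most $W$ bits. ∎

### B. All Tries

Expression (2) is nondecreasing in $i$, so the discarded tries are the oldest ones. We store the codes of the others from newest to oldest, followed by a zero. The total length $b$ of the codes at time $t$ satisfies
$$b\le\frac8{100}S(t)\sum_{2^i\le t}\sqrt{2^i/t}\le0.28\,S(t). \tag{3}$$

Each $W_i$ is at least half of (2), even if the trie is discarded. Hence at time $N$,
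$$\theta_i\le200\max_{j\ge i}\rho_j2^{(i-j)/2}.$$
Using (1) and summing a geometric series,
$$\theta^*\le200\rho^*,\qquad \sum_i\psi(2\theta_i)\le4\sum_j\psi(400\rho_j). \tag{4}$$

We also use two elementary facts. If $\Pr[Z>z+1]\le2^{-z}$ for all integers $z\ge0$, then
$$\mathbb E\,2^{Z/2}\le\sum_{z\ge0}2^{(z+2)/2}2^{-z}\le8. \tag{5}$$
For any random variable $X$, Jensen's inequality gives
$$\log\mathbb E\,2^{X/(2\theta^*)}\le\frac{\theta_i}{\theta^*}\log\mathbb E\,2^{X/(2\theta_i)}. \tag{6}$$

### C. The Randomized Version

The sketch is within budget by (3). Fix a key $x$, and let $X_i$ be the overestimate of trie $i$. By Lemma 1(a), the $X_i$ are nonnegative integers. They are independent. By Lemma 1(b), $X_i\le d_i+\theta_iZ_i$, where $Z_i$ satisfies the hypothesis of (5). We claim that
$$\log\mathbb E\,2^{X_i/(2\theta_i)}\le32\log(2+2\theta_i)\,2^{-1/(2\theta_i)}=\frac{32\,\psi(2\theta_i)}{2\theta_i}. \tag{7}$$

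If $\theta_i\ge1/4$, then (5) bounds the left side by $4+\frac12\log^+\theta_i$, and $2^{-1/(2\theta_i)}\ge1/4$. This gives (7).

If $\theta_i\le1/8$, then $d_i=2\theta_i$. For an integer $j\ge1$, the event $X_i\ge j$ implies $Z_i\ge j/\theta_i-2$, so it has probability at most $2^{4-j/\theta_i}$. Therefore
$$\mathbb E\,2^{X_i/(2\theta_i)}\le1+16\sum_{j\ge1}2^{-j/(2\theta_i)}\le1+18\cdot2^{-1/(2\theta_i)},$$
which again gives (7).

By (6), (7), independence and Markov's inequality,
$$\Pr\Big[\sum_iX_i>32\sum_i\psi(2\theta_i)+2\theta^*\log(1/\delta)\Big]\le\delta .$$
By (4) and (1), this threshold is at most $\Phi_C(S,\delta)$.

### D. The Deterministic Version

*1) Error:* The difference $f(x)-\mathrm{cnt}(x)$ starts at 0 and changes only when $x$ is removed from the table. At that moment $x$ is not hot, so by Lemma 1(a) the difference becomes $f(x)\le T+D$. Both $T$ and $D$ are nondecreasing in time. Hence $0\le f(x)-\mathrm{cnt}(x)\le T+D$ always, and the sketch is one-sided with error
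$$T+D=8u\theta^*+\sum_i\theta_i(8+\log^+\theta_i).$$
A summand with $\theta_i\ge1$ is at most $6\psi(2\theta_i)$. There are at most $u$ epochs, so the other summands total at most $8u\theta^*$. By (4) and (1), the error is at most $\Phi_C(S,0)$.

*2) Space:* Choose all paths $h_i(x)$ independently and uniformly. Fix a time $t\le\sqrt U$ and any possible contents of the tries at that time, with code length $b\ge1$. These contents are fixed independently of the paths.

If $m_i(x)>(z+1)\theta_i$, then the node of $h_i(x)$ at depth $\log W_i+z$ is full. At most $W_i$ nodes are full, so this has probability at most $2^{-z}$. By (5), (6) and Markov's inequality, each key is hot with probability at most $U^{-4}$. These events are independent for different keys.

Let $q=\lfloor b/u\rfloor+1$. The probability that at least $q$ keys are hot is at most $U^qU^{-4q}\le4^{-b}/U$. Summing over all times and codes gives at most
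$$\sqrt U\sum_{b\ge1}2^b4^{-b}/U<1 .$$
We can therefore fix hash functions for which all possible contents, at all times, have at most $b/u$ hot keys. This also holds when $b=0$, since then no key is hot.

A table entry takes $2u$ bits, so $\lfloor b/u\rfloor$ table slots take at most $2b$ bits. By (3), the whole state takes at most $3b+1\le0.84\,S(t)+1\le S(t)$ bits, as $S(t)\ge u\ge8$. ∎

## Appendix B: Proof of Theorem 2

### A. Counting Programs

Fix the random string of a one-sided sketch. There are finitely many streams, so almost surely the resulting deterministic sketch never underestimates on any of them.

Let $F_t(M,x)$ be the largest frequency of $x$ in any stream of length $t$ that leads to state $M$. Along every run $M_0,M_1,\dots$,
$$F_t(M_t,x)\ge F_{t-1}(M_{t-1},x)+\mathbf 1[x_t=x]. \tag{8}$$
Moreover, $F_0=0$ and $\hat f(x)\ge F_N(M_N,x)$.

A *counting program* of length $n$ is a deterministic streaming algorithm with a fixed start state, together with functions $F_t$ satisfying (8). Its transitions may depend on time. It has *size* $B$ if it has at most $2^B$ states at each time. The *gain* of $x$ over a time interval is the increase of $F_t(M_t,x)$ over that interval. It is determined by the states at the two ends, and is at least the number of occurrences of $x$ in the interval. We write $G(x)$ for the gain over the whole run.

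Let $y_1,\dots,y_k$ be independent uniform keys, and let $M$ be a random variable with at most $2^B$ values. Then $\sum_jI(y_j;M)\le B$. By the inequalities of Pinsker and Cauchy–Schwarz, every function $\chi$ with values in $[0,1]$ satisfies
$$\mathbb E\,\chi(M,x)\ge\frac1k\sum_j\mathbb E\,\chi(M,y_j)-\sqrt{B/k}. \tag{9}$$
Here and below, $x$ inside a probability or expectation is a uniform key, independent of everything else.

**Lemma 2.** *Let $n,B$ be positive integers with $n\ge100B$. There are a distribution on streams of length $n$ and a number $a\ge n/(200B)$ such that every counting program with at most $2^B$ final states satisfies $\mathbb E\min\{G(x),a\}\ge0.9a$.*

*Proof.* Take $k=100B$ independent uniform keys. Repeat each of them $a=\lfloor n/k\rfloor$ times, and pad the stream with the key 1. Apply (9) to $\chi=\min\{G/a,1\}$. ∎

The next lemma gains a logarithmic factor by using the memory bound throughout the run.

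**Lemma 3.** *Let $n,B$ be positive integers with $n\ge100B$ and $B\ge\log n$. There are a distribution on streams of length $n$ and a number $a=\Omega\big(\frac nB\log\frac nB\big)$ such that every counting program of size $B$ satisfies $\mathbb E\min\{G(x),a\}\ge0.9a$.*

### B. Proof of Lemma 3

Let $R=\lfloor\frac1{30}\log(n/B)\rfloor$. If $R\le256$, Lemma 2 suffices. Otherwise, for $256\le r\le R$, set
$$k=400BR,\qquad \sigma_r=\frac8{\sqrt r},\qquad P_r=\frac{(r/256)^2}{k},\qquad b_r=\Big\lceil\frac{1600R}r\Big\rceil .$$
Also set $\gamma=P_R/40000$ and $\ell=\lceil100/\gamma\rceil$. We have $\sigma_r\le1/2$. Since $B\ge R$, we also have $\ell\le2^{47}B/R$.

*1) The stream:* Consider an ordered tree with its root at level 256 and its leaves at level $R$. A node at level $r<R$ has $2b_r$ children. Those in positions $b_r+1,\dots,2b_r-1$ are *tilted*. The untilted first half will serve as a reference. The untilted last child forces any information about the tilt to be carried in memory.

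The number of leaves is
$$\Lambda\le\prod_{r=1}^R\frac{6400R}r\le(6400e)^R\le2^{15R}\le\sqrt{n/B}.$$
Hence $q=\lfloor n/(\ell\Lambda)\rfloor\ge1$.

Choose independent uniform keys $y_1,\dots,y_k$, and an independent uniform sign vector $\epsilon_v\in\{\pm1\}^k$ for each internal node $v$. Every node has *weights* $p_v(1),\dots,p_v(k)$, all equal to $1/k$ at the root. An untilted child inherits the weights of its parent. A tilted child of a level-$r$ node $v$ has weights
$$p_v(j)\big(1+s_v(j)\epsilon_v(j)\big),\qquad\text{where } s_v(j)=\sigma_r\,\mathbf 1[p_v(j)\le P_r].$$
At any fixed node, the $k$ weights are independent and their expected sum is 1.

An index $j$ is *large* at a leaf $z$ if $p_z(j)\ge\gamma$. The leaf *lists* its first $\ell$ large indices, or all of them if there are fewer. Its block consists of their keys $y_j$, padded to length $\ell$ with the key 1, and repeated $q$ times. The stream is the concatenation of the leaf blocks, padded to length $n$ with the key 1.

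Each node $v$ now corresponds to a time interval. Let $M_v$ be the state at its end, $G_v$ the gain over it, and $\Lambda_v$ the number of its leaves. Define
$$g_v(j)=\frac{100\,G_v(y_j)}{q\Lambda_v},\qquad \phi(g)=\frac g{1+g},\qquad \Psi_r=\mathbb E\sum_jp_v(j)\,\phi(g_v(j)),$$
where $v$ is a uniform node of level $r$. Note that $g_v(j)$ is the average of the values at the children of $v$. We show that $\Psi$ is close to 1 at the leaves, and almost as large at the root.

*2) The leaves:* Let $Q_r=\mathbb E\sum_j\sqrt{p_v(j)}$ for a uniform node $v$ of level $r$. At least a quarter of the children of a node are tilted, and $\frac12(\sqrt{1+\sigma}+\sqrt{1-\sigma})\le1-\sigma^2/8$. Weights above $P_r$ contribute at most $P_r^{-1/2}$ to $Q_r$. Since $\sigma_r^2/32=2/r$,
$$Q_{r+1}\le\Big(1-\frac2r\Big)Q_r+\frac2rP_r^{-1/2}.$$
We have $Q_{256}=P_{256}^{-1/2}$ and $1-1/r\le r/(r+1)$. Induction gives $Q_r\le2P_r^{-1/2}$.

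At a uniform leaf, the expected weight of the indices that are not large is thus at most $\sqrt\gamma\,Q_R\le0.01$. A large index is unlisted only if at least $\ell$ other indices are large. At each leaf, this event is independent of the index's own weight, and has probability at most $1/(\gamma\ell)\le0.01$. So the listed indices have expected weight at least $0.98$. Each of them has $g_z(j)\ge100$, which gives
$$\Psi_R\ge0.97. \tag{10}$$

*3) One node:* For $g,\bar g\ge0$,
$$\phi(\bar g)+\phi'(\bar g)(g-\bar g)-\phi(g)=\frac{(g-\bar g)^2}{(1+\bar g)^2(1+g)}\ge(\phi(g)-\phi(\bar g))^2 .$$
Consequently, any list of nonnegative numbers $g$ with average $\bar g$ satisfies
$$\operatorname{avg}\phi(g)\le\phi(\bar g)-\operatorname{avg}\,(\phi(g)-\phi(\bar g))^2. \tag{11}$$

Fix a node $v$ of level $r<R$ and an index $j$. Abbreviate $p=p_v(j)$, $s=s_v(j)$, $\epsilon=\epsilon_v(j)$ and $\eta=1/b_r$. Let $g_1$ and $g_2$ be the averages of $g_w(j)$ over the first and second halves of the children $w$ of $v$. Let $g_3$ be its value at the last child. Put
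$$\Delta=\phi(g_2)-\phi(g_1),\qquad \beta=\phi(g_3)-\phi(g_2).$$

Consider the quantity $(p_w(j)/p)\,\phi(g_w(j))$. Its average over the first half is at most $\phi(g_1)$. In the second half, every child except the last is tilted. By (11), the average there is at most
$$(1+s\epsilon)\big(\phi(g_2)-\eta\beta^2\big)-s\epsilon\eta\big(\phi(g_2)+\beta\big)\le\big(1+(1-\eta)s\epsilon\big)\phi(g_2)+\frac{\eta s^2}2 .$$
This step uses $1+s\epsilon\ge1/2$ and $s|\beta|-\beta^2/2\le s^2/2$.

Inequality (11) also gives $\frac12(\phi(g_1)+\phi(g_2))\le\phi(g_v(j))-\Delta^2/4$. Hence the average over all children is at most
$$\phi(g_v(j))-\frac{\Delta^2}4+\frac{(1-\eta)s}2\,\epsilon\,\big(\phi(g_1)+\Delta\big)+\frac{\eta s^2}4. \tag{12}$$

Let $\mathcal F_v$ consist of the keys $y_1,\dots,y_k$ and the sign vectors of all nodes whose midpoints are strictly earlier than that of $v$. A sign vector affects only the second half of its node. So $\mathcal F_v$ determines $p$, $s$ and the run up to the midpoint of $v$, including $g_1$. It is independent of $\epsilon_v$. Furthermore, $\mathcal F_v$ and $M_v$ together determine $\Delta$. Define
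$$\mu_j=\mathbb E[\epsilon_v(j)\mid\mathcal F_v,M_v],\qquad I_v=I(\epsilon_v;M_v\mid\mathcal F_v).$$

Multiply (12) by $p$ and take expectations. The term containing $\epsilon\phi(g_1)$ vanishes, and $\epsilon\Delta$ may be replaced by $\mu_j\Delta$. Since $s|\mu_j\Delta|/2-\Delta^2/4\le s^2\mu_j^2/4$, the result is at most
$$\mathbb E\big[p\,\phi(g_v(j))\big]+\tfrac14\mathbb E\big[ps^2(\eta+\mu_j^2)\big].$$

We have $ps^2\le P_r\sigma_r^2$. A sign with mean $\mu$ has entropy at most $1-\mu^2/2$, so subadditivity of entropy gives $\sum_j\mathbb E\mu_j^2\le2I_v$. Sum over $j$, and let $\bar I_r$ be the average of $I_v$ over level $r$. We obtain
$$\Psi_{r+1}-\Psi_r\le\frac{\sigma_r^2}{4b_r}+\frac{\sigma_r^2P_r}2\,\bar I_r. \tag{13}$$

*4) All scales share one memory:* Fix a leaf $z$. Let $v_1,\dots,v_h$, from the top down, be the ancestors whose last child contains or equals $z$. Their midpoints are increasing. Let $\mathcal Z$ consist of the keys and all sign vectors except those of $v_1,\dots,v_h$.

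The excluded sign vectors affect only updates that precede $z$. Hence each $M_{v_i}$ is a function of $M_z$ and $\mathcal Z$. The tuple $(\mathcal Z,\epsilon_{v_1},\dots,\epsilon_{v_{i-1}})$ contains $\mathcal F_{v_i}$ and is independent of $\epsilon_{v_i}$. Therefore
$$I_{v_i}\le I(\epsilon_{v_i};M_z\mid\mathcal Z,\epsilon_{v_1},\dots,\epsilon_{v_{i-1}}).$$
The chain rule gives $\sum_iI_{v_i}\le H(M_z)\le B$.

Now choose $z$ uniformly. Its ancestor at level $r$ is uniform. Given that ancestor, $z$ lies in its last child with probability $1/(2b_r)$. Thus
$$\sum_r\frac{\bar I_r}{2b_r}\le B. \tag{14}$$

*5) The root:* Our parameters satisfy $\sigma_r^2/(4b_r)\le0.01/R$. Using $b_r\le3200R/r$, they also satisfy $\sigma_r^2P_rb_r\le0.01/B$. Summing (13) and applying (14) gives $\Psi_R-\Psi_{256}\le0.02$. By (10), $\Psi_{256}\ge0.95$.

Let $a=q\Lambda/100$. Then $a\ge n/(200\ell)=\Omega(nR/B)$. Since $G$ is at least the gain over the root,
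$$\frac1k\sum_j\mathbb E\,\phi\big(G(y_j)/a\big)\ge0.95 .$$
Apply (9), with $\sqrt{B/k}\le0.01$, and use $\phi(g)\le\min\{g,1\}$. This proves Lemma 3. ∎

### C. Combining the Epochs

Consider a one-sided sketch with error $E$ at failure probability $\delta\le1/2$, under a $\kappa$-steady schedule. Let $t_i$ be a time in epoch $i$ with $t_i/S(t_i)=\rho_i$. Call the epoch *heavy* if $\rho_i\ge200\kappa^2$, and *light* otherwise. We prove three separate bounds on $E$.

We use the following consequence of Markov's inequality, applied to $\sum_i(a_i-\min\{Y_i,a_i\})$. If $Y_i\ge0$ and $\mathbb E\min\{Y_i,a_i\}\ge0.9a_i$ for constants $a_i>0$, then
$$\Pr\Big[\sum_iY_i\ge\tfrac12\sum_ia_i\Big]\ge0.8. \tag{15}$$
Also, a uniform key occurs in the stream with probability at most $N/U\le1/16$.

*1) Heavy epochs:* For each heavy epoch, steadiness provides $n_i\ge t_i/\kappa$ times in $(2^{i-1},2^{i+2})$ at which the budget is at most $B_i=\kappa S(t_i)$. We have $n_i/B_i\ge\rho_i/\kappa^2\ge100$ and $B_i\ge u\ge\log n_i$. Lemma 3 provides a distribution and a number $a_i=\Omega_\kappa(\rho_i\log(2+\rho_i))$.

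Keep the heavy epochs in the residue class modulo 3 with the largest sum of $a_i$. Their time windows are disjoint. Place independent samples of their distributions at the chosen times, and the key 1 everywhere else.

Fix the random string and the stream before the first chosen time of epoch $i$. The sketch, observed at the chosen times of that epoch, is then a counting program of size $B_i$. Its gain $G_i$ satisfies $\mathbb E\min\{G_i(x),a_i\}\ge0.9a_i$.

By (8), $\hat f(x)\ge\sum_iG_i(x)$. By (15), with probability more than $1/2$, we have both $f(x)=0$ and $\hat f(x)\ge\frac12\sum_ia_i$. Hence
$$E=\Omega_\kappa\Big(\sum_{i\text{ heavy}}\rho_i\log(2+\rho_i)\Big). \tag{16}$$

For an arbitrary schedule, define heavy epochs using $\kappa=1$. Use all times in $(t_i/2,t_i]$, and apply Lemma 2 with $B=S(t_i)$. This gives (16) without the logarithm.

*2) Light epochs:* Put $a_i=2^{-20/\rho_i}$, and again keep the best residue class modulo 3. Fill each window $(t_i/2,t_i]$ with independent uniform keys, and put the key 1 elsewhere. Fix the random string.

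Let $A_i$ be the set of keys with gain at least 1 over window $i$. For a key $y$, let $\pi_i(y)$ be the probability that $y\in A_i$, given the stream before the window.

Condition on that earlier stream. Then $A_i$ is determined by the state at time $t_i$. If a given position in the window holds $y$, then $y\in A_i$ with certainty. By data processing for relative entropy, the mutual information between that position and the state is at least $\mathbb E\log(1/\pi_i(x))$. There are at least $t_i/2$ independent positions, so
$$\mathbb E\log(1/\pi_i(x))\le2S(t_i)/t_i=2/\rho_i .$$
Thus $\pi_i(x)\ge a_i$ with probability at least $0.9$. By (15), $\sum_i\pi_i(x)\ge\frac12\sum_ia_i$ with probability at least $0.8$.

Since $1-(1-1/e)\pi\le e^{-\pi/2}$, conditioning on the windows in order gives
$$\mathbb E\exp\Big(\sum_i\big(\pi_i(x)/2-\mathbf 1[x\in A_i]\big)\Big)\le1 .$$
So, except with probability $e^{-2}$,
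$$\hat f(x)\ge\sum_i\mathbf 1[x\in A_i]\ge\tfrac12\sum_i\pi_i(x)-2 .$$
The three failure probabilities satisfy $0.2+e^{-2}+1/16<1/2$. We conclude that
$$E+2\ge\frac1{12}\sum_{i\text{ light}}2^{-20/\rho_i}. \tag{17}$$

*3) Confidence:* Fix a time $t$, and let $\lambda=\lfloor E\rfloor+1$ and $q=\lfloor t/\lambda\rfloor$. Insert $q$ independent uniform keys $\lambda$ times each, and then pad the stream with the key 1.

Given the random string, the set $A=\{y:\hat f(y)\ge\lambda\}$ is determined by the state at time $t$. It contains all $q$ keys, and $\mathbb E|A|\le N+\delta U$. Bounding the entropy of the keys and applying Jensen's inequality gives $qu\le S(t)+q\log(N+\delta U)$. Since $\delta\le1/2$ and $U\ge N^2\ge256$,
$$S(t)\ge q\log\frac1{\delta+U^{-1/2}}\ge\frac{qL}4 .$$
As $L\le u\le S(t)$, we get $t/\lambda<q+1\le5S(t)/L$. Maximizing over $t$,
$$E+1\ge L\rho^*/5. \tag{18}$$

*4) Conclusion:* Take $c\le1/20$ sufficiently small in terms of $\kappa$. A heavy epoch has $\psi(c\rho_i)\le c\rho_i\log(2+\rho_i)$. A light epoch has $\psi(c\rho_i)\le O_\kappa(c)\,2^{-20/\rho_i}$. By (16), (17) and (18), the heavy part, the light part and the confidence term of $\Phi_c(S,\delta)$ are each at most $(E+1)/3$. This proves the first statement of Theorem 2. The second follows in the same way, using (16) without the logarithm. ∎
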